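# Exact speed-ups and lower bounds for preconditioned Douglas-Rachford algorithms in TV imaging on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioned Douglas-Rachford algorithms of Bredies and Sun for total variation (TV) regularization are studied for a fixed continuous problem on $N\times N$ grids, $N\to\infty$, with constant step sizes and zero initial guess. For $L^2$- and $L^1$-denoising with step sizes of order $1/N$, a local preconditioner whose row sums have a constant weak limit is shown to reproduce the Chambolle-Pock iterates asymptotically, faster by an explicit factor. For $n$ symmetric Red-Black Gauss-Seidel sweeps, this factor is $2\sqrt n$ in the $L^2$ case and has supremum $2\sqrt n$ in the $L^1$ case. No feasible preconditioner of this class with the same data dependencies exceeds $2n$, and weighted sweeps come arbitrarily close to $2n$. Sharp orders of iteration counts at small fixed accuracy are obtained for $L^2$ discrepancies. For deblurring problems with non-periodic solutions, the best circulant preconditioner with the best step size needs $\Theta(N^{1/2})$ iterations, whereas a cosine-transform preconditioner needs $\mathcal O(1)$. For denoising non-constant, uniformly positive images, optimally tuned lexicographic SSOR needs $\Theta(N^{3/4})$ iterations.

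**Keywords** Preconditioned Douglas-Rachford iteration · Total variation · Lower bounds · Red-Black Gauss-Seidel · Circulant preconditioners

## 1 Introduction

This paper asks how much linear preconditioning can accelerate the solution of
$$\min_u\ F(u)+\alpha\,\mathrm{TV}(u),\qquad F(u)=\tfrac12\|Lu-f\|_2^2\quad\text{or}\quad F(u)=\|u-f\|_1. \tag{1}$$
Here $\Omega=(0,1)^2$, $f\in L^2(\Omega)$, $\alpha>0$, and $L$ is the periodic convolution with a probability measure. Denoising corresponds to $L=I$. We keep (1) fixed and refine the grid, so the regularization parameter in pixel units is $\alpha N$.

Bredies and Sun [4, 5] showed that the linear equation $Tu=b$ in a Douglas-Rachford step may be replaced by one step of a splitting method whose matrix is *feasible*, i.e., symmetric with $M\ge T$. In [4], they prove an ergodic rate $\mathcal O(1/k)$ and propose Red-Black Gauss-Seidel preconditioners for denoising and FFT-based ones for deblurring. Their $L^1$-TV experiments need roughly half as many iterations as the Chambolle-Pock method (CP) [10]. Both methods have the same rate, so the rate does not tell how large such a gain is or whether it can be increased.

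We answer these questions on fine grids. For local preconditioners, the gain is determined for every image by the mean row sum of $M$ (Theorem 1). One symmetric sweep turns out to be optimal for its data dependencies, while $n$ sweeps can be improved by any factor below $\sqrt n$ and by no factor above it (Theorem 2). The FFT-based preconditioner loses a factor of order $\sqrt N$ against exact solves, and no circulant preconditioner avoids this loss (Theorem 3).

Let us relate this to earlier work. Upper bounds for preconditioned iterations are given in [4, 6] and, for circulant majorants, in [15]. Bartels [3] studied how the primal metric affects step sizes on fine meshes. Jacobs, Léger, Li and Osher [14] obtained grid-independent rates with an $H^1$ metric, which is the idea behind Theorem 3(a). The wave system that appears as our limit is of the type used by Appleton and Talbot [1], and the link between primal-dual methods and damped waves is discussed by Calder and Yezzi [8]. Our passage to the limit follows the pattern of the nonlinear Trotter-Kato theorem [7], but with a metric that converges only weakly. The polynomials in Section 4 are known from multilevel preconditioning [2], and Chebyshev polynomials also give optimal time steps for linear waves [13]. The optimality proof is a domain-of-dependence argument which uses them as Carne [9] does. To our knowledge, the exact factors, their optimality and the lower bounds of Theorem 3 are new.

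Section 2 puts all algorithms into one form. Section 3 contains the comparison with CP, which Section 4 applies to Red-Black sweeps. Section 5 treats FFT-based and SSOR preconditioners, and Section 6 concludes.

## 2 The Preconditioned Iterations

### 2.1 The Abstract Iteration

Let $\mathcal L(x,y)=\mathcal F(x)+\langle\mathcal Kx,y\rangle-\mathcal G(y)$ on Euclidean spaces, with $\mathcal F,\mathcal G$ proper, convex and lower semi-continuous. For $\sigma>0$ and symmetric $W\ge\mathcal K^*\mathcal K$, consider
$$\begin{cases}0\in\sigma W(x^{k+1}-x^k)+\partial\mathcal F(x^{k+1})+\mathcal K^*y^k,\\ y^{k+1}=(I+\sigma\partial\mathcal G)^{-1}\big(y^k+\sigma\mathcal K(2x^{k+1}-x^k)\big),\end{cases}\qquad x^0=0,\ y^0=0. \tag{2}$$
If $W$ is a multiple of $I$, this is CP. If $\mathcal F$ is quadratic with Hessian $Q$, the substitution $y^k=\bar y^k+\sigma\mathcal Kx^k$ identifies (2) with the method PDRQ of [4, Table 2] with preconditioner $\sigma Q+\sigma^2W$.

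Write $w^k=(x^k,y^k)$ and
$$H=\begin{bmatrix}\sigma W&-\mathcal K^*\\-\mathcal K&\sigma^{-1}I\end{bmatrix},\qquad \|w\|_H^2=\sigma\langle(W-\mathcal K^*\mathcal K)x,x\rangle+\frac{\|y-\sigma\mathcal Kx\|^2}{\sigma}. \tag{3}$$
Then (2) takes the well-known proximal point form
$$\xi^k:=H(w^{k-1}-w^k)\in\big(\partial\mathcal F(x^k)+\mathcal K^*y^k,\ \partial\mathcal G(y^k)-\mathcal Kx^k\big). \tag{4}$$

**Lemma 1** *The sequence $\|w^k-w^{k-1}\|_H$ is non-increasing. For $w=(x,y)\in\operatorname{dom}\mathcal F\times\operatorname{dom}\mathcal G$,*
$$\sum_{j=1}^k\big[\mathcal L(x^j,y)-\mathcal L(x,y^j)\big]\le\tfrac12\|w\|_H^2-\tfrac12\|w-w^k\|_H^2. \tag{5}$$
*In particular,*
$$\|w^k\|_H^2\le2k\big(\mathcal F(0)-\inf\mathcal F+\mathcal G(0)-\inf\mathcal G\big). \tag{6}$$

*Proof* Monotonicity gives $\langle\xi^{k+1}-\xi^k,w^{k+1}-w^k\rangle\ge0$, and the first claim follows by Cauchy-Schwarz. By (4), the $j$-th summand in (5) is at most $\langle\xi^j,w^j-w\rangle\le\frac12\|w-w^{j-1}\|_H^2-\frac12\|w-w^j\|_H^2$. Choosing $w=0$ yields (6). □

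Inequality (5) is the usual source of upper bounds, compare [4, Lemma 2]. We will use (6) for lower bounds.

### 2.2 The Imaging Problems

Let $h=1/N$ and identify grid images with piecewise constant functions. Norms are taken over $\Omega$, with $\|\cdot\|=\|\cdot\|_2$, and $\Pi$ denotes averaging over pixels. Let $\nabla_h$ be the forward difference quotient, with zero differences across the boundary, and $\operatorname{div}_h=-\nabla_h^*$. Then $A=h^2\nabla_h^*\nabla_h$ is the five-point Neumann matrix, and $0\le A\le8I$. The discrete problem is
$$\min_u\ P_N(u)=F_N(u)+\alpha\|\nabla_hu\|_1,$$
where $F_N$ uses $f_N=\Pi f$ and $L_N=\Pi L$, and gradients are measured in the Euclidean norm. Let $\mathcal I$ be the indicator function of $\{\|p\|_\infty\le\alpha\}$. Constants $c,C>0$ never depend on $N$.

In the TV algorithms of [4], the linear step involves a multiple of $T=\lambda Q+A$, where $Q=L_N^*L_N$, and $Q=I$ for both denoising problems. We divide the preconditioner by the same multiple and call it $M$. Feasibility then reads $M\ge T$. Three instances of (2) occur.

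- **CP.** Here $\mathcal F=F_N$, $\mathcal K=\nabla_h$, $\mathcal G=\mathcal I$ and $W=8h^{-2}I$, which is the usual step-size rule.
- **The $L^2$ case** [4, Tables 5 and 8]. The data $\mathcal F,\mathcal K,\mathcal G$ are the same, $\lambda=h^2/\sigma$ and $W=h^{-2}(M-\lambda Q)$.
- **The $L^1$ case** [4, Tables 6 and 7]. Now $\lambda>0$ is a second parameter. With $\gamma=\sqrt\lambda/h$, we have $\mathcal F=0$, $\mathcal K=(\nabla_h,\gamma I)$, $y=(p,v/\gamma)$, $\mathcal G(y)=\mathcal I(p)+F_N^*(v)$ and $W=h^{-2}M$. Table 7 is the case $\lambda=1$. Table 6 is obtained by Moreau's identity, with $\bar u^k=u^k-v^k/(\sigma\gamma^2)$.

In each instance, the right-hand side of (6) is at most $2kF_N(0)$.

We also need some standard facts for the $L^2$ case. Minimizers $u_N^*$ have mean $\int f$ and bounded variation, so they are bounded in $\mathrm{BV}(\Omega)\subset L^2(\Omega)$. Testing with smooth vector fields gives lower semi-continuity of the energies along weakly convergent sequences. Dilation and mollification show that the minimum $P^*$ of (1) is also its infimum over $C^\infty(\bar\Omega)$. Consequently,
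$$\min P_N\to P^*,\qquad L_Nu_N^*\rightharpoonup Lu^*, \tag{7}$$
where $u^*$ is any solution of (1). For $L=I$, strong convexity gives $u_N^*\to u^*$ in $L^2$.

## 3 The Exact Speed-Up of Local Preconditioners

This section and the next concern denoising. A matrix has *bandwidth* $r$ if its entries vanish for pixels $i,j$ with $|i-j|_1>r$.

**Definition 1** A sequence of preconditioners $M=M_N$ is *local with mass $m$* if $cI\le M\le CI$, the bandwidth of $M^{-1}$ is bounded, and the row sums $M\mathbf 1$ converge weakly in $L^2(\Omega)$ to the constant $m$. Its *speed-up* is $\rho=\sqrt{8/m}$.

**Theorem 1** *Consider $L^2$-denoising, or $L^1$-denoising with fixed $\lambda$, for any $f\in L^2(\Omega)$. Let $M$ be feasible and local with mass $m$, and let $\sigma=sh$ with fixed $s>0$. Denote the iterates by $(u^k,p^k)$, and those of CP with step size $\sigma/\rho$ by $(\hat u^k,\hat p^k)$. Then, for each $t_0>0$,*
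$$\lim_{N\to\infty}\ \max_{k\le t_0N}\Big(\|u^k-\hat u^{\lfloor\rho k\rfloor}\|+\|p^k-\hat p^{\lfloor\rho k\rfloor}\|\Big)=0.$$

The proof uses three lemmas, which apply to CP as well, with $m=8$. Put $z^k=(u^k,p^k)$, let $H_0\ge0$ be the operator (3) formed with $\nabla_h$ in place of $\mathcal K$, and set
$$\zeta^k=H_0(z^{k-1}-z^k),\qquad \mathcal A_N(u,p)=\big(\partial F_N(u)-\operatorname{div}_hp,\ \partial\mathcal I(p)-\nabla_hu\big).$$

**Lemma 2** *For large $N$ and $1\le k\le t_0N$, we have $\|\zeta^k\|+\|u^k\|+\|\nabla_hu^k\|_1\le C$. If also $k\ge2$, then*
$$\langle\zeta^k-\zeta,z^k-z\rangle\ge-Ch\quad\text{whenever }\zeta\in\mathcal A_Nz. \tag{8}$$

*Proof* We have $\sigma W\ge ch^{-1}I$ and $\|H\|\le C/h$. First we show $\|w^1\|_H^2\le Ch$. For CP and the $L^2$ case, take $g\in\partial F_N(0)$, which is bounded. By monotonicity, both $\sigma\langle Wu^1,u^1\rangle$ and $\|w^1\|_H^2$ are at most $-\langle g,u^1\rangle$. The first bound gives $\|u^1\|\le Ch$, and the second gives the claim. In the $L^1$ case, $u^1=0$, $p^1=0$ and $|v^1|\le1$, so $\|w^1\|_H^2\le1/(\sigma\gamma^2)=h/(s\lambda)$.

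Lemma 1 now yields $\|\xi^k\|^2\le\|H\|\,\|w^1\|_H^2\le C$. In all instances, $\xi_1^k=g^k-\operatorname{div}_hp^k$ with $\|g^k\|\le C(1+\|u^k\|)$, and $\xi_2^k+\nabla_hu^k\in\partial\mathcal I(p^k)$. Hence
$$\alpha\|\nabla_hu^k\|_1\le\langle\nabla_hu^k,p^k\rangle+2\alpha\|\xi_2^k\|_1\le C(1+\|u^k\|^2).$$
Expanding $\|w^k\|_H^2$ in (6) gives
$$ch^{-1}\|u^k\|^2\le Ck+2\langle u^k,\mathcal K^*y^k\rangle\le Ck+C(1+\|u^k\|^2).$$
So $\|u^k\|$ and $\|\nabla_hu^k\|_1$ are bounded.

For CP and the $L^2$ case, $\zeta^k=\xi^k\in\mathcal A_Nz^k$, and we are done. In the $L^1$ case, $\zeta^k=(v^{k-1}-\operatorname{div}_hp^k,\xi_2^k)$, which is bounded. The third component of (4) says that $v^{k-1}\in\partial F_N(u^{k-1}+\xi_3^{k-1}/\gamma)$, and $\sigma W(u^k-u^{k-1})=-\xi_1^{k-1}$. Thus $v^{k-1}$ is a subgradient at a point within $Ch$ of $u^k$. All subgradients of $F_N$ have norm at most 1, so (8) follows. □

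**Lemma 3** *For $\varphi\in L^2(\Omega)$, we have $(M-m)\Pi\varphi\rightharpoonup0$. Moreover, $\langle(M-m)\Pi\varphi,u\rangle\to0$ uniformly over grid images with $\|u\|+\|\nabla_hu\|_1\le C$.*

*Proof* By density, we may assume that $\varphi$ is smooth. The series $M=c\sum_{j\ge0}(I-cM^{-1})^j$ shows that the entries of $M$ decay exponentially, uniformly in $N$ (compare [11]). Therefore $M\mathbf 1$ is bounded in $L^\infty$, and $M\Pi\varphi-(\Pi\varphi)M\mathbf 1\to0$ uniformly. It follows that $(M-m)\Pi\varphi\to0$ weakly* in $L^\infty$. This convergence is uniform on precompact subsets of $L^1$, in particular on bounded subsets of BV. □

**Lemma 4** *There is a maximally monotone operator $\mathcal A$ on $L^2(\Omega)\times L^2(\Omega)^2$ with $0\in\operatorname{dom}\mathcal A$ such that each point of its graph is a strong limit of points in the graphs of $\mathcal A_N$.*

*Proof* We show that $z_N=(I+\mathcal A_N)^{-1}\Pi(a,b)$ converges for each $(a,b)$. Let $\Phi=F+\frac12\|\cdot-a\|^2$ and $\psi(d)=\max_{|q|\le\alpha}(q\cdot d-\frac12|q|^2)$. Fenchel-Rockafellar duality [12] for these finite, continuous functionals gives
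$$\inf_{u\in H^1}\Big[\Phi(u)+\int\psi(\nabla u+b)\Big]=\max_{\substack{q\in H_0(\operatorname{div})\\|q|\le\alpha}}\Big[\langle b,q\rangle-\tfrac12\|q\|^2-\Phi^*(\operatorname{div}q)\Big].$$
Each admissible $q$ is an $H(\operatorname{div})$-limit of admissible fields in $C_c^\infty$: extend it by zero, contract its support and mollify. Also, $\Phi^*$ is continuous on $L^2$. So for $\delta>0$ there are $u\in C^\infty(\bar\Omega)$ and admissible $q\in C_c^\infty$ with duality gap at most $\delta$.

The discrete versions of these two problems have the saddle point $z_N$. Their gap at $\Pi(u,q)$ tends to the gap at $(u,q)$. Indeed, $\nabla_h\Pi u\to\nabla u$ and $\operatorname{div}_h\Pi q\to\operatorname{div}q$ in $L^2$, and all terms are integral functionals that are jointly $L^2$-continuous in their arguments and in $a,b,f$. By strong convexity and concavity, the discrete gap is at least $\frac12\|z_N-\Pi(u,q)\|^2$. Hence $\limsup\|z_N-(u,q)\|^2\le2\delta$, and $(z_N)$ is Cauchy.

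The limit map is firmly non-expansive and everywhere defined. By Minty's theorem, it equals $(I+\mathcal A)^{-1}$ for a maximally monotone $\mathcal A$. Given $\zeta\in\mathcal Az$, the choice $(a,b)=z+\zeta$ provides the approximating points. Finally, $(g_N,0)\in\mathcal A_N0$ for a bounded sequence $g_N\in\partial F_N(0)$. Any weak cluster point $(g,0)$, paired with $0$, is monotonically related to the graph of $\mathcal A$, so it belongs to $\mathcal A0$. □

*Proof of Theorem 1.* Let $\bar H=\operatorname{diag}(sm,1/s)$. A maximally monotone evolution with initial value in the domain has a unique Lipschitz solution [7, Théorème 3.1]. Applied in the scalar product of $\bar H$, this gives $z=z_{s,m}$ with
$$\bar H\dot z+\mathcal Az\ni0\ \text{ a.e.},\qquad z(0)=0. \tag{9}$$
Formally, (9) is the wave system $sm\,\dot u+\partial F(u)\ni\operatorname{div}p$, $\ \dot p/s+\partial\mathcal I(p)\ni\nabla u$.

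Put $\zeta(t)=-\bar H\dot z(t)$ and $e^k=z^k-\Pi z(kh)$. Then
$$\tfrac h2\big(\|e^k\|_{H_0}^2-\|e^{k-1}\|_{H_0}^2\big)\le h\langle H_0(e^k-e^{k-1}),e^k\rangle=\int_{(k-1)h}^{kh}r_N(t)\,dt,$$
where, with $k=\lceil tN\rceil$,
$$r_N(t)=-\langle\zeta^k-\zeta(t),e^k\rangle-\langle(hH_0-\bar H)\Pi\dot z(t),e^k\rangle.$$
By Lemma 2, $r_N$ is uniformly bounded on bounded intervals.

Fix $t>0$ at which (9) holds. Approximate $(z(t),\zeta(t))$ as in Lemma 4 and apply (8). This shows that the first term of $r_N(t)$ has non-positive upper limit. The second term tends to zero. For the diagonal block, this follows from Lemmas 2 and 3, together with $\lambda\to0$ in the $L^2$ case. The off-diagonal operators $h\nabla_h\Pi$ and $h\operatorname{div}_h\Pi$ tend to zero strongly, since they are uniformly bounded and do so on $C_c^\infty$.

Dominated convergence for the positive part of $r_N$ now gives $\max_{k\le t_0N}h\|e^k\|_{H_0}^2\to0$. On the other hand, the components of $e^k$ satisfy $|e_p^k|\le2\alpha$, so
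$$h\|e^k\|_{H_0}^2\ge c\|e^k\|^2-4\alpha\|h\nabla_he_u^k\|_1.$$
The last term tends to zero uniformly in $k$, by Lemma 2 and the compactness of $z([0,t_0])$. Thus
$$\max_{k\le t_0N}\|z^k-z_{s,m}(kh)\|\to0. \tag{10}$$
Replacing $(s,m)$ by $(s/\rho,8)$ multiplies $\bar H$ by $\rho$. Hence $z_{s,m}(t)=z_{s/\rho,8}(\rho t)$, and (10) for both methods proves the theorem. □

The factor persists when each method is tuned separately. For $L^2$-denoising with $\sigma=sh$, let
$$\kappa(\varepsilon)=\inf_{s>0}\ \limsup_{N\to\infty}\ \frac1N\min\{k:\|u^k-u_N^*\|<\varepsilon\}.$$

**Corollary 1** *Suppose that $M$ is feasible and local with the same mass for all $s$. For all but countably many $\varepsilon$ with $0<\varepsilon<\operatorname{dist}(u^*,\mathbf Rf)$, we have $0<\kappa_{\rm CP}(\varepsilon)<\infty$ and $\kappa(\varepsilon)=\kappa_{\rm CP}(\varepsilon)/\rho$.*

*Proof* Let $\tau(\varepsilon)$ be the infimum of all $t$ such that $\|u_{s,8}(t)-u^*\|<\varepsilon$ for some $s$. By (10), both $\rho\kappa(\varepsilon)$ and $\kappa_{\rm CP}(\varepsilon)$ lie between $\tau(\varepsilon')$ and $\tau(\varepsilon)$ for each $\varepsilon'>\varepsilon$. Inequality (5) at a saddle point gives $\sum_k\|u^k-u_N^*\|^2\le CN$, so these quantities are finite. The monotone function $\tau$ has only countably many jumps, which proves the identity.

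For positivity, choose a smooth $\varphi\perp f$ with $\|\varphi\|=1$ and $\langle u^*,\varphi\rangle>\varepsilon$. Let $(u,p)=z_{s,8}$ and $a(t)=\langle u(t),\varphi\rangle$. Passing to the limit in (6) and in the first component of $\mathcal A_N$ yields
$$8s\|u\|^2+\|p\|^2/s\le t\|f\|^2,\qquad 8s\,\dot a=-a-\langle p,\nabla\varphi\rangle.$$
Hence $|a(t)|\le C\sqrt{t/s}$ and $|a(t)|\le C\sqrt{st}$, with $C$ independent of $s$. Thus $a(t)^2\le Ct$, while accuracy $\varepsilon$ requires $a(t)\ge\langle u^*,\varphi\rangle-\varepsilon>0$. □

## 4 Red-Black Gauss-Seidel Preconditioners

### 4.1 The Preconditioner

We add weights $\omega_1,\dots,\omega_n>0$ to the sweeps for $Tu=b$, $T=\lambda I+A$:

1. Perform a Gauss-Seidel update of the red pixels.
2. For $\nu=1,\dots,n$, add $\omega_\nu$ times the Gauss-Seidel correction to the black pixels, and then update the red pixels as in step 1.

The method of [4, Equation (22)] has $\omega_\nu=1$. Call the weights *admissible* if $R(t)=\prod_\nu(1-\omega_\nu t)$ satisfies $0\le R(t)<1$ on $(0,1]$. In this case $\beta(t)=tR(t)/(1-R(t))$ is continuous and non-negative on $[0,1]$, with $\beta(0)=1/\sum_\nu\omega_\nu$.

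**Proposition 1** *Admissible weights give a feasible preconditioner. If $\lambda\to\lambda_0\in[0,\infty)$ as $N\to\infty$, it is local with mass*
$$m=\lambda_0+\frac{4+\lambda_0}{2}\,\beta\Big(1-\frac{16}{(4+\lambda_0)^2}\Big). \tag{11}$$
*In particular, $\rho=2(\sum_\nu\omega_\nu)^{1/2}$ if $\lambda_0=0$.*

*Proof* Let $D_b$ be the black diagonal block of $T$ and $S$ the Schur complement on the black pixels. Then $J=D_b^{-1}S$ is self-adjoint with respect to $D_b$ and has spectrum in $(0,1]$. The sweeps multiply the black error by $R(J)$ and leave zero red residual. The splitting step with
$$M=T+\operatorname{diag}\big(0,\ D_b\,\beta(J)\big)$$
does the same, because $\beta(t)/(t+\beta(t))=R(t)$. So this is the preconditioner, and $T\le M\le CI$.

The operator $M^{-1}$ consists of $2n+1$ half-sweeps from the initial guess zero. It is therefore banded and uniformly bounded. Away from the boundary, $J$ multiplies the constant vector by $1-16/(4+\lambda)^2$. Now approximate $\beta$ uniformly by polynomials and use $T\mathbf 1=\lambda\mathbf 1$ and $\mathbf 1_{\rm black}\rightharpoonup\frac12$ to obtain (11). □

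### 4.2 Optimal Speed-Ups

Let $\chi$ be the indicator of the red pixels. Any $2n+1$ alternating nearest-neighbor half-sweeps that start from zero with the red pixels satisfy
$$(M^{-1})_{ij}=0\quad\text{if }|i-j|_1>2n-2+\chi(i)+\chi(j). \tag{12}$$
This holds whatever their coefficients are.

**Theorem 2** *In the setting of Theorem 1, the following statements hold.*

*(a) The $n$ unweighted sweeps have $\rho=2\sqrt n$ in the $L^2$ case. In the $L^1$ case, $\rho<2\sqrt n$ and $\rho\to2\sqrt n$ as $\lambda\downarrow0$.*

*(b) Every feasible local preconditioner with mass $m$ that satisfies (12) has $\rho\le2n$. If instead $M^{-1}$ has bandwidth $r$, then $\rho\le r+1$.*

*(c) Both bounds in (b) can be approached arbitrarily closely, with $\lambda\downarrow0$ in the $L^1$ case. For the first, it suffices to take*
$$\omega_\nu=\frac{a+1}{a-\cos\big((2\nu-1)\pi/n\big)},\qquad a>1\text{ close to }1. \tag{13}$$

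*Proof* (a) In the $L^2$ case, $\lambda=h/s\to0$ and Proposition 1 applies. In the $L^1$ case, put $x=4/(4+\lambda)<1$. By (11) and Bernoulli's inequality,
$$m=\frac{4(1-x)}x+\frac{2(1-x^2)x^{2n-1}}{1-x^{2n}}\ge4(1-x)+\frac2n\big(1-(2n-1)(1-x)\big)>\frac2n.$$
Also $m\to2/n$ as $x\to1$.

(b) Let $G=I-2M^{-1}A$. Under (12), $G_{ij}\ne0$ implies $|i-j|_1\le2n+\chi(i)-\chi(j)$. The color terms telescope in products, so $G^k$ has bandwidth $\ell k+1$ with $\ell=2n$. In the second case, the same holds with $\ell=r+1$. We show $\rho\le\ell$.

Fix $t,\delta>0$ with $\ell t+\delta<\frac12$. Let $\varphi\ge0$ be smooth, non-zero and supported in the $\ell^1$-ball of radius $\delta$ around the center of $\Omega$. With the Chebyshev polynomials $\mathsf T_k$, set $\varphi^k=\mathsf T_k(G)\Pi\varphi$.

Since $0\le A\le M$, the operator $G$ is $M$-self-adjoint with spectrum in $[-1,1]$. Expansion in its eigenvectors shows that $\langle M\varphi^k,\varphi^k\rangle$ and $\langle A\varphi^k,\varphi^k\rangle$ do not exceed their initial values. Hence $\|\varphi^k\|+\|\nabla_h\varphi^k\|\le C$. For $k\le tN$, the support of $\varphi^k$ lies in the ball of radius $\delta+\ell t+\mathcal O(h)$, which contains no boundary pixel for large $N$.

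For $\theta>0$, let $\eta(x)=\exp(\theta(x_1+x_2-1))$ and $I_k=\langle M\varphi^k,\Pi\eta\rangle$. Lemma 3 gives $I_k=m\langle\varphi^k,\eta\rangle+o(1)$ uniformly in $k$. At interior pixels, $A\Pi\eta=-4(\cosh\theta h-1)\Pi\eta$. The Chebyshev recurrence reads
$$\varphi^{k+1}-2\varphi^k+\varphi^{k-1}=-4M^{-1}A\varphi^k,\qquad\varphi^{-1}=\varphi^1.$$
It follows that, uniformly for $k\le tN$,
$$I_{k+1}-2I_k+I_{k-1}=h^2\big(\rho^2\theta^2I_k+o(1)\big),\qquad I_{-1}=I_1.$$
Thus $I_{\lfloor tN\rfloor}\to m\langle\varphi,\eta\rangle\cosh(\rho\theta t)$. Comparing with the supports yields
$$e^{-\theta\delta}\|\varphi\|_1\cosh(\rho\theta t)\le Ce^{\theta(\delta+\ell t)},$$
with $C$ independent of $\theta$. Letting $\theta\to\infty$ gives $\rho t\le\ell t+2\delta$, and $\delta$ can be taken arbitrarily small.

(c) The weights (13) correspond to
$$R(t)=\frac{1+\mathsf T_n\big(a-(a+1)t\big)}{1+\mathsf T_n(a)}.$$
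They are admissible because $-1\le\mathsf T_n<\mathsf T_n(a)$ on $[-1,a)$. Moreover, $\sum_\nu\omega_\nu=-R'(0)\to\mathsf T_n'(1)=n^2$ as $a\downarrow1$. Proposition 1 gives $\rho\to2n$.

For the second bound, take $R$ of degree $r+1$, put $g(t)=t/(1-R(t))$ and let $M=(8+\lambda)\,g(T/(8+\lambda))$. The function $g$ is continuous and positive on $[0,1]$, $g(t)\ge t$, and $1/g$ is a polynomial of degree $r$. So $M$ is feasible and local, and $M^{-1}$ has bandwidth $r$. As $\lambda\to0$, its row sums tend to $8/|R'(0)|$, which approaches $8/(r+1)^2$. □

*Remark 1* For $n=2$, raising both weights from 1 to almost 2 raises the speed-up from $2.83$ to almost $4$. For the $L^1$ experiment in [4], where $n=1$ and $\lambda=1$, formula (11) gives $\rho\approx1.75$. The iteration ratios reported there are about $2.1$, $2.2$ and $1.6$. That experiment is not in our asymptotic regime, so the agreement is only indicative.

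## 5 FFT-Based and SSOR Preconditioners

Non-local preconditioners can change the power of $N$. We determine this power in the $L^2$ case, now allowing every step size. For $\|p\|_\infty\le\alpha$, accuracy is measured by the energy error and a weak residual:
$$\mathfrak E_N(u,p)=P_N(u)-\min P_N+\sup_{\|\varphi\|_{C^1}\le1}\big|\langle L_Nu-f_N,L_N\Pi\varphi\rangle+\langle p,\nabla_h\Pi\varphi\rangle\big|.$$
For denoising, $\mathfrak E_N\le\mathfrak G+\sqrt{2\mathfrak G}$, where $\mathfrak G$ is the normalized primal-dual gap used in [4]. Lower bounds for $\mathfrak E_N$ therefore apply to that stopping criterion.

Given a class of preconditioners, let $K_N(\varepsilon)$ be the least $k$ for which some member of the class, some $\sigma>0$ and some convex combination of $z^1,\dots,z^k$ achieve $\mathfrak E_N\le\varepsilon$. All these choices may depend on $N$ and $f$.

**Theorem 3** *In each of the following cases, the stated order holds as $N\to\infty$ for every sufficiently small fixed $\varepsilon>0$.*

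| | Preconditioners | Assumption | $K_N(\varepsilon)$ |
|---|---|---|---|
| (a) | $M=T$, or $M=\lambda I+A$ | none | $\mathcal O(1)$ |
| (b) | all feasible circulant $M$ | no solution of (1) has equal traces on both pairs of opposite sides | $\Theta(N^{1/2})$ |
| (c) | one lexicographic SSOR step, any $\omega\in(0,2)$ | $L=I$, $f$ non-constant, $f\ge c_0>0$ | $\Theta(N^{3/4})$ |
| (d) | Red-Black sweeps with fixed admissible weights | as in (c) | $\Theta(N)$ |

*The upper bounds are attained by ergodic averages, in case (b) with the preconditioner of [4, Table 8].*

Here *circulant* means commuting with all cyclic shifts of the grid. The second preconditioner in (a) is feasible since $Q\le I$, and it is inverted by fast cosine transforms. The proof rests on the following two-sided estimate.

**Lemma 5** *(i) Suppose $\sigma=1/\Lambda$ with $\Lambda\ge1$, and $\langle W\Pi\varphi,\Pi\varphi\rangle\le C\Lambda^2\|\varphi\|_{C^1}^2$ for all $\varphi$. Then, for large $N$, the ergodic averages reach $\mathfrak E_N\le\varepsilon$ within $C_\varepsilon\Lambda$ iterations.*

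*(ii) Under the assumptions of (b), (c) or (d), let $\varepsilon$ be small and $N$ large. If a convex combination $(u,p)$ of $z^1,\dots,z^k$ has $\mathfrak E_N(u,p)\le\varepsilon$, then*
$$\|\nabla_hu\|_1\le C,\qquad\sigma k\ge c,\qquad k^2\ge cN^2\langle(M-T)u,u\rangle, \tag{14}$$
*with constants independent of $\sigma$ and $M$.*

*Proof* (i) Choose a smooth $v$ whose energy is within $\varepsilon/4$ of $P^*$. Use (5) at $(\Pi v,q)$ and maximize over $|q|\le\alpha$ to get
$$P_N(u^k_{\rm erg})\le P_N(\Pi v)+\frac{\sigma\langle W\Pi v,\Pi v\rangle+\alpha^2/\sigma}{k}\le P_N(\Pi v)+\frac{C_v\Lambda}{k}.$$
By (4), the residual of the averages, tested with $\varphi$, equals $-\langle Hz^k,(\Pi\varphi,0)\rangle/k$. By (6), its modulus is at most $C\sqrt{\Lambda/k}$. Now apply (7).

(ii) The first bound follows from $P_N(u)\le P_N(0)+\varepsilon$. Next, $L^*(Lu^*-f)\ne0$. Otherwise, differentiating the energy of $tu^*$ at $t=1$ would show that $u^*$ is constant. This is excluded in (b), and in (c) and (d) it would make $f=u^*$ constant. Hence some $\varphi\in C_c^\infty(\Omega)$ has $\langle Lu^*-f,L\varphi\rangle>0$.

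Since $\|L_N(u-u_N^*)\|^2\le2\varepsilon$, (7) gives
$$\langle L_Nu-f_N,L_N\Pi\varphi\rangle\ge c. \tag{15}$$
The residual is small, so $\|p\|_1\ge c$. On the other hand, (3), (6) and convexity give
$$\sigma N^2\langle(M-T)u,u\rangle+\sigma^{-1}\|p-\sigma\nabla_hu\|^2\le k\|f\|^2.$$
Thus $c\le\|p\|_1\le\sqrt{\sigma k}\,\|f\|+C\sigma$, which implies $\sigma k\ge c$. Inserting this into the first term proves the last bound. □

*Proof of Theorem 3.* (a) For $\sigma=1$, we have $W\le h^{-2}A+I$. Apply Lemma 5(i) with $\Lambda=1$.

In the lower bounds below, $u$ and $k$ are as in Lemma 5(ii).

(b) Let $A_p$ be the periodic five-point matrix. The choice in [4] is $W=h^{-2}A_p$, which satisfies Lemma 5(i) with $\Lambda=\sqrt N$.

For $0\le j<N$, let $\Gamma_j$ consist of the $2N$ edges of the periodic grid that join column $j-1$ to column $j$ or row $j-1$ to row $j$, modulo $N$. Write $d_eu$ for the difference along an edge and $B_j(u)=h^2\sum_{e\in\Gamma_j}|d_eu|^2$. Then $\langle Au,u\rangle=\langle A_pu,u\rangle-B_0(u)$. The matrix $M-\lambda Q$ is circulant and dominates $A$, so it dominates every shifted copy of $A$. Therefore
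$$\langle(M-T)u,u\rangle\ge B_0(u)-B_j(u)\quad\text{for all }j.$$
As $\sum_{j\ge1}\sum_{e\in\Gamma_j}|d_eu|\le\sqrt2N\|\nabla_hu\|_1$, some $j$ has $B_j(u)\le Ch^2$.

Let $P_N^{\rm per}$ be the energy with periodic differences. Its continuous counterpart adds to (1) the $L^1$-norm of the trace mismatch, times $\alpha$. That functional attains its minimum $P^*_{\rm per}$, so the assumption gives $P^*_{\rm per}>P^*$. Compactness and lower semi-continuity, as for (7), yield $\liminf\min P_N^{\rm per}\ge P^*_{\rm per}$. Hence
$$\alpha h\sum_{e\in\Gamma_0}|d_eu|\ge P_N^{\rm per}(u)-P_N(u)\ge P^*_{\rm per}-P^*-\varepsilon-o(1)\ge c.$$
By Cauchy-Schwarz, $B_0(u)\ge ch$. Now (14) gives $k^2\ge cN$.

(c) We first show that the mean of $u$ over each column is at least $c_0/2$. Put $u^+=\max(u,c_0)$ and $u^-=u^+-u$. Pointwise, $|\nabla_hu|^2\ge|\nabla_hu^+|^2+|\nabla_hu^-|^2$, and
$$\varepsilon\ge P_N(u)-P_N(u^+)\ge\tfrac12\|u^-\|^2+\alpha\int\big(|\nabla_hu|-|\nabla_hu^+|\big).$$
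By Cauchy-Schwarz, $\|\nabla_hu^-\|_1^2\le2\|\nabla_hu\|_1\,\varepsilon/\alpha$. Every column mean of $u^-$ is thus at most $\|u^-\|_1+\|\nabla_hu^-\|_1\le C\sqrt\varepsilon$, which proves the claim.

Write $T=D-E-E^*$, where $D$ is diagonal and $E^*$ sums over the forward neighbors. With $\delta=2-\omega$, the SSOR matrix is $M=(\omega\delta)^{-1}(D-\omega E)D^{-1}(D-\omega E^*)$. Multiplying out gives
$$M-T=\frac1{\omega\delta}Z^*D^{-1}Z,\qquad Z=(1-\omega)D+\omega E^*.$$
At interior pixels,
$$Zu=\big(2\delta+(1-\omega)\lambda\big)u+\omega h\,(1,1)\cdot\nabla_hu. \tag{16}$$
For $\delta=N^{-1/2}$ and $\sigma=N^{-3/4}$, this gives $\|Z\Pi\varphi\|^2\le Ch\|\varphi\|_{C^1}^2$, since the boundary pixels have area $\mathcal O(h)$. So Lemma 5(i) holds with $\Lambda=N^{3/4}$.

For the lower bound, we may assume $k\le N^{3/4}$. Then (14) gives $\lambda\le Ch^{5/4}$ and
$$k^2\ge cN^2\|Zu\|^2/\delta. \tag{17}$$
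Suppose $\delta\le\frac14$. On the last column, $Zu$ depends only on that column. Let $u_c$ be its final entry, let $u'$ be the vector of its other entries, and let $|\cdot|$ denote Euclidean norms. Then
$$|(Zu)_c|\ge\tfrac32|u_c|,\qquad|(Zu)'|\ge\tfrac94|u'|-2\big(|u'|+|u_c|\big).$$
Together with the bound on the column mean, this gives $\|Zu\|^2\ge ch$. By (17), $\delta\ge cN/k^2$. So in every case,
$$\delta\ge\min\{\tfrac14,\ cN/k^2\}\ge cN^{-1/2}.$$
Moreover, $\int u\ge c_0/2$ and $\|u\|\le C$, so the $L^1$-norm of $u$ over the interior pixels is at least $c$. Now (16) yields $\|Zu\|\ge c(2\delta-\lambda)-Ch\ge c\delta$. A second use of (17) gives $k^2\ge cN^2\delta\ge c\min\{N^2,N^3/k^2\}$, i.e., $k\ge cN^{3/4}$.

(d) Lemma 5(i) holds with $\Lambda=N$. For the lower bound, assume $k\le N$, so that $\lambda\le Ch$. By Proposition 1 and Lemma 3,
$$\langle(M-T)\mathbf 1,u\rangle=m\int u+o(1)\ge c,\qquad\langle(M-T)\mathbf 1,\mathbf 1\rangle\le C.$$
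Cauchy-Schwarz for the form $M-T\ge0$ gives $\langle(M-T)u,u\rangle\ge c$. By (14), $k\ge cN$. □

*Remark 2* For the deblurring algorithm of [4], the lower bound in (b) holds for the energy error alone, which is the quantity monitored there. The residual was used only for the function $\varphi\in C_c^\infty$ in (15), and $\langle W\Pi\varphi,\Pi\varphi\rangle\le C$ for $W=h^{-2}A_p$. By (4) and Lemma 1, the residual of each iterate tested with this $\varphi$ is at most $C\sqrt\sigma\,\|z^1\|_H\le C\sqrt\sigma$ in modulus. Hence (15) gives $c\le C\sqrt\sigma+C\|p\|_1$, which still implies $\sigma k\ge c$.

*Remark 3* The assumption in (b) holds for all small $\alpha$ if $L$ is injective and $f=Lu_0$, where $u_0\in\mathrm{BV}(\Omega)$ has unequal traces on some pair of opposite sides. Indeed, $P^*\le\alpha\mathrm{TV}(u_0)$, while the periodic minimizers tend to $u_0$ in $L^1$ as $\alpha\to0$. So $\liminf P^*_{\rm per}/\alpha$ is at least the variation of $u_0$ on the torus, which exceeds $\mathrm{TV}(u_0)$.

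## 6 Discussion and Conclusions

On fine grids, a local preconditioner with constant mass only changes the time scale of the Chambolle-Pock method. For $n$ Red-Black sweeps, the factor $2\sqrt n$ of [4] can be raised arbitrarily close to $2n$ by the weights (13), and feasibility allows no more with these data dependencies. For deblurring, the periodic preconditioner slows down the formation of a jump between opposite sides of the image. This costs a factor of order $\sqrt N$, which a cosine-transform preconditioner avoids with the same order of work per iteration.

The results count iterations rather than computing time. They assume constant step sizes, zero initial guess and a fixed continuous problem. They do not cover the variable step sizes of [6, 10], a regularization parameter fixed in pixel units, or TGV. For TGV, the variables scale with different powers of $h$, and the exact speed-up of the block preconditioner in [4] remains to be determined.

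## References

1. Appleton B, Talbot H (2006) Globally minimal surfaces by continuous maximal flows. IEEE Transactions on Pattern Analysis and Machine Intelligence 28(1):106–118
2. Axelsson O, Vassilevski PS (1989) Algebraic multilevel preconditioning methods. I. Numerische Mathematik 56:157–177
3. Bartels S (2016) Broken Sobolev space iteration for total variation regularized minimization problems. IMA Journal of Numerical Analysis 36(2):493–502
4. Bredies K, Sun H (2014) Preconditioned Douglas-Rachford algorithms for TV and TGV regularized variational imaging problems. SFB-Report 2014-009, University of Graz
5. Bredies K, Sun H (2015) Preconditioned Douglas-Rachford splitting methods for convex-concave saddle-point problems. SIAM Journal on Numerical Analysis 53(1):421–444
6. Bredies K, Sun H (2016) Accelerated Douglas-Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282
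7. Brezis H (1973) Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland
8. Calder J, Yezzi A (2019) PDE acceleration: a convergence rate analysis and applications to obstacle problems. Research in the Mathematical Sciences 6:35
9. Carne TK (1985) A transmutation formula for Markov chains. Bulletin des Sciences Mathématiques 109:399–405
10. Chambolle A, Pock T (2011) A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision 40(1):120–145
11. Demko S, Moss WF, Smith PW (1984) Decay rates for inverses of band matrices. Mathematics of Computation 43:491–499
12. Ekeland I, Témam R (1999) Convex Analysis and Variational Problems. SIAM
13. Gilbert JC, Joly P (2008) Higher order time stepping for second order hyperbolic problems and optimal CFL conditions. In: Partial Differential Equations: Modeling and Numerical Simulation, Springer, pp 67–93
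14. Jacobs M, Léger F, Li W, Osher S (2019) Solving large-scale optimization problems with a convergence rate independent of grid size. SIAM Journal on Numerical Analysis 57(3):1100–1123
15. Ryu EK, Ko S, Won JH (2018) Splitting with near-circulant linear systems: applications to total variation CT and PET. arXiv:1810.13100
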